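\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}

\title{When Is Subsampling Universal for\\ Differentially-Private Sublinear Algorithms?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generic way to compute privately in sublinear time is to run a private algorithm on a random sample and invoke privacy amplification. We ask whether this scheme can match every private algorithm that reads $q$ of the $N$ rows of a database. For pure privacy, and for $\delta\le\exp(-C\log^2N)$, we prove that it can, with a sample of size $O(q^2)$. For pure privacy this is optimal up to a factor $\log\log q$. For $\delta\ge\exp(-c\log^2N/(\log\log N)^2)$ the scheme can be exponentially worse. In particular, for every constant $\lambda$ there is a problem that an $(\eps,N^{-\lambda})$-private algorithm solves by reading $O(1)$ rows, while the scheme needs $N^{0.49}$ rows even for $(O(1),N^{-2})$-privacy.
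\end{abstract}

\section{Introduction}

Without privacy, sublinear algorithms for problems on unordered data have a canonical form: draw a uniform sample and process it~\cite{BKS01}. This reduces questions about query complexity to questions about sample complexity. We study whether private algorithms have such a form. Throughout, a database is a tuple $D\in X^N$ of rows, and $N$ is public.

\begin{definition}[\cite{DMNS06}]
An algorithm $\cA$ is \emph{$(\eps,\delta)$-differentially private} (DP) if $\Pr[\cA(D)\in C]\le e^\eps\Pr[\cA(D')\in C]+\delta$ for every set $C$ of outputs and all $D,D'$ that differ in one row. The case $\delta=0$ is called \emph{pure} privacy.
\end{definition}

There is an obvious candidate. Blocki, Grigorescu and Mukherjee~\cite{BGM21} obtain their sublinear-time private clustering algorithms from one generic scheme. It runs a private algorithm on a random sample, and its privacy follows from an amplification theorem. For samples of fixed size that theorem reads as follows~\cite[Theorem 9]{BBG18}: running an $(\eps_0,\delta_0)$-DP algorithm on $s$ distinct uniformly random rows is $(\eps,\delta)$-DP whenever
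\begin{equation}\label{eq:amp}
\ln\Bigl(1+\frac sN(e^{\eps_0}-1)\Bigr)\le\eps\qquad\text{and}\qquad\frac sN\,\delta_0\le\delta .
\end{equation}

\begin{definition}
A \emph{subsampled mechanism of size $s$} draws $s$ distinct rows uniformly, in random order, and runs an algorithm $\cB$ on them. It is \emph{certified at $(\eps,\delta)$} if $\cB$ is $(\eps_0,\delta_0)$-DP for some pair satisfying~\eqref{eq:amp}.
\end{definition}

Here $\cB$ is computationally unbounded, and $\eps_0$ may be as large as about $\ln(\eps N/s)$. The authors of~\cite{BGM21} raise the question of the best privacy guarantees available in the sublinear setting. Behind it lies a question about the scheme itself. A certified mechanism has an inner algorithm that is private even for an observer who knows the rest of the sample. A general algorithm has no such obligation. Can it therefore read much less?

\subsection{Contributions}

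A \emph{$q$-query algorithm} reads at most $q$ rows, chosen adaptively. A \emph{problem} specifies a set of promised databases and the valid outputs for each, without regard to the order of the rows. An algorithm \emph{solves} it if it gives a valid output with probability at least $2/3$ on every promised database. Privacy is always required on \emph{all} databases. Output spaces are countable.

{\bfseries A converse to amplification by subsampling.}
Let $\cA$ be any $q$-query $(\eps,\delta)$-DP algorithm with $\eps\le1$, run on randomly ordered rows. Theorem~\ref{thm:sim} reproduces its output distribution, within total variation distance $0.01$, by a subsampled mechanism of size $O(q^2)$.
\begin{enumerate}
\item If $\delta=0$, the mechanism is certified at $(O(\eps),0)$.
\item If $\delta\le\exp(-C\log^2N)$, for an absolute constant $C$, it is certified at $(O(\eps),N^{-2})$.
\end{enumerate}
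The size depends on neither $N$ nor $X$. In these regimes, a lower bound for the scheme thus yields a query lower bound for all private algorithms, for clustering or any other problem. Theorem~\ref{thm:pure} shows that size $\Omega(q^2/\log\log q)$ can be necessary for pure privacy.

{\bfseries An unbounded separation for approximate privacy.}
Our main result, Theorem~\ref{thm:sep}, shows that no converse exists for the customary choice $\delta=1/\mathrm{poly}(N)$. It gives a problem with the following two properties.
\begin{enumerate}
\item An $(\eps,N^{-\lambda})$-DP algorithm solves it with $O(\lambda\log\lambda)$ queries.
\item Every subsampled mechanism that solves it and is certified at $(O(1),N^{-2})$ has size at least $N^{1/2-\zeta}$, where $\zeta>0$ is an arbitrarily small constant.
\end{enumerate}
This holds up to $\lambda=c\log N/(\log\log N)^2$. Together, the two theorems locate the point at which the scheme becomes universal up to a polynomial. It is $\log(1/\delta)\approx\log^2N$, within a factor $O((\log\log N)^2)$.

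All our bounds count rows read. The simulation need not be computationally efficient. The separating problems are built for the purpose and have long rows, of which our algorithms read only a label and one table entry. We do not claim a separation for clustering itself, and we do not know whether the exponent $1/2$ can be raised.

\subsection{Related Work}

Amplification by subsampling goes back to Kasiviswanathan et al.~\cite{KLNRS11}, with sharp forms due to Li et al.~\cite{LQS12} and Balle et al.~\cite{BBG18}. Sharpness there means that~\eqref{eq:amp} cannot be improved for the worst $\cB$. Our question is whether the best $\cB$ for a problem competes with all private algorithms.

It is known that sampling followed by a non-private step can be private. Examples are due to Chaudhuri and Mishra~\cite{CM06}, Li et al.~\cite{LQS12}, Zhu et al.~\cite{ZKMSL20} and Bharadwaj and Cormode~\cite{BC21}. These works do not show that no private inner algorithm could do as well. Section~\ref{sec:sep} borrows from~\cite{LQS12,ZKMSL20,BC21} the idea of releasing a value, or a prefix, once several sampled rows hold it. Its problem is a promise version of private set union~\cite{Gopi20}. To our knowledge, neither a general simulation nor a separation of our kind was known.

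Blocki et al.~\cite{BFGM25} separate private from non-private query complexity, whereas we compare two classes of private algorithms. Like them, we use secret sharing in a hard instance (Section~\ref{sec:pure}). Our simulation uses the normalized pointwise minimum from the extension theorem of Borgs et al.~\cite{BCSZ18}. Looking only at deletions, and randomizing their number, are also familiar devices~\cite{CZ13,GKKMMZ23}. The new ingredient there is Lemma~\ref{lem:dom}, which shows that the minimum keeps almost all of its mass.

\section{Simulating Private Sublinear Algorithms by Subsampling}\label{sec:sim}

We state the main theorem of this section, describe the mechanism, and then prove its privacy and accuracy. Auxiliary notation is local to each section.

\begin{theorem}\label{thm:sim}
Let $\cA$ be a $q$-query $(\eps,\delta)$-DP algorithm with $0<\eps\le1$, and let $0<\gamma\le1/2$. In each case below there is a subsampled mechanism $\cA'$ of size at most $\lceil2q^2/\gamma\rceil$ whose output on every $D$ is within total variation distance $\gamma$ of the output of $\cA$ on a random permutation of $D$.
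\begin{enumerate}
\item If $\delta=0$, then $\cA'$ is certified at $(\ln(1+41\eps),0)$.
\item If $\delta\le\frac\gamma4(21N)^{-m}$ for an integer $m\ge1$, and $\Lambda\ge1$ is arbitrary, then $\cA'$ is certified at $\bigl(\ln(1+41\Lambda\eps),\ \max\{10\delta,2\Lambda^{-m}\}\bigr)$.
\end{enumerate}
\end{theorem}

The claim in the introduction is the case $\Lambda=2$, $m=\lceil\log_2(2N^2)\rceil$. We will use group privacy: if $D,D'$ differ in at most $d$ rows, then
\begin{equation}\label{eq:group}
\Pr[\cA(D)\in C]\le e^{\eps d}\Pr[\cA(D')\in C]+(e^{\eps d}-1)\delta/\eps .
\end{equation}

\subsection{Generic Algorithm $\cA'$}

We may assume that $\cA$ reads exactly $q$ distinct rows. Let $f(y_1,\dots,y_q)$ be its output distribution when its $i$-th query is answered by $y_i$. If the rows of a random database are exchangeable, the answers are distributed as its first $q$ rows, whatever the coins of $\cA$. So on $N$ independent rows from a distribution $P$, the output has law $f(P^q):=\mathbb E_{y\sim P^q}f(y)$. On a random permutation of $D$, its law is the average of $f$ over tuples of $q$ distinct rows.

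Let $s=\lceil2q^2/\gamma\rceil\ge4q^2$. Until the proof of the theorem, assume that $\eps N\ge s+1$, and put $\kappa=e^3\eps N/(s+1)$. Fix a dummy row $x_0\in X$. For a sample $S=(x_1,\dots,x_s)$ and $I\subseteq[s]$, define measures on the output space by
\[
H_I(S)=\frac{1}{(s+1)^q}\sum_{i_1,\dots,i_q\in\{0,\dots,s\}\setminus I}f(x_{i_1},\dots,x_{i_q}),
\qquad
F_\ell(S)=\min_{|I|\le\ell}\kappa^{|I|}H_I(S),
\]
where the minimum is taken separately for each output. In case 1 let $F=F_s$. In case 2 let $F=\sum_{\ell=0}^mp_\ell F_\ell$, where the $p_\ell$ are proportional to $\Lambda^\ell$ and sum to one. The inner algorithm $\cB$ of $\cA'$ draws its output from $F(S)/\|F(S)\|$, where $\|\cdot\|$ denotes total mass.

\subsection{Privacy of $\cA'$}

\begin{lemma}\label{lem:lip}
If $S,S'$ differ in one row, then $F(S)\le\kappa F(S')$ in case 1, and $F(S)\le\Lambda\kappa F(S')+\Lambda^{-m}H_\emptyset(S)$ in case 2.
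\end{lemma}
\begin{proof}
If they differ in row $i$, then $H_{I\cup\{i\}}(S)=H_{I\cup\{i\}}(S')\le H_I(S')$ for every $I$. Hence $F_s(S)\le\kappa F_s(S')$, and $F_\ell(S)\le\kappa F_{\ell-1}(S')$ for $\ell\ge1$. For case 2, use $p_\ell=\Lambda p_{\ell-1}$ and $p_0\le\Lambda^{-m}$.
\end{proof}

\subsection{Accuracy of $\cA'$}

Let $L(S)$ be the part of $H_\emptyset(S)$ in which $i_1,\dots,i_q$ are distinct and nonzero. Then
\[
\|L(S)\|=\prod_{i=1}^q\Bigl(1-\frac i{s+1}\Bigr)\ge1-\gamma/2 ,
\]
and the average of $L(S)/\|L(S)\|$ over the sample is the distribution we want to simulate. No row appears twice in a term of $L(S)$. Lowering the frequency of a row to $1/(\eps N)$ therefore costs only a linear factor, and at that frequency group privacy removes the row at constant cost.

\begin{lemma}\label{lem:dom}
If $|I|=r\ge1$, then $L(S)(C)\le\kappa^r\bigl(H_I(S)(C)+\delta/\eps\bigr)$ for every set $C$ of outputs.
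\end{lemma}
\begin{proof}
Let $D'$ have $N$ independent rows $x_i$, with $i$ uniform in $\{0,\dots,s\}\setminus I$. Form $D$ by replacing each row, independently with probability $r/(\eps N)$, by $x_i$ with $i$ uniform in $I$. Let $P'$ and $P$ be the two row distributions. The number $d$ of replacements is independent of $D'$, and $\mathbb Ee^{\eps d}\le\exp(r(e^\eps-1)/\eps)\le e^{2r}$. So~\eqref{eq:group} gives
\[
f(P^q)(C)\le e^{2r}\bigl(f(P'^q)(C)+\delta/\eps\bigr).
\]
Under $P$, each index in $I$ has probability $1/(\eps N)\le1/(s+1)$, and each other index has probability at least $1/(s+1)$. A tuple of distinct indices has at most $r$ entries in $I$. Thus $L(S)\le(\eps N/(s+1))^rf(P^q)$.

Finally, $f(P'^q)=\bigl(\frac{s+1}{s+1-r}\bigr)^qH_I(S)\le e^rH_I(S)$. Indeed, convexity in $r$ gives $q\ln\frac{s+1}{s+1-r}\le\frac rs\,q\ln(s+1)$, which is at most $r$ because $s\ge4q^2$. The three bounds combine to give the lemma.
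\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Suppose that $\eps N\ge s+1$. In case 1, Lemma~\ref{lem:dom} gives $F(S)\ge L(S)$. In case 2 we have $F\ge F_m$, so the positive part of $L(S)-F(S)$ has mass at most
\[
\sum_{r=1}^m\binom sr\kappa^r\frac\delta\eps\le\delta\sum_{r=1}^m\frac{(e^3N)^r}{r!}\le2\delta(21N)^m\le\gamma/2 .
\]
In both cases $\min\{F(S),L(S)\}$ has mass at least $1-\gamma$. Both measures have mass at most one, so their normalizations are within distance $\gamma$. Also $1/2\le\|F(S)\|\le1$. By Lemma~\ref{lem:lip}, $\cB$ is $(\ln(2\kappa),0)$-DP in case 1 and $(\ln(2\Lambda\kappa),2\Lambda^{-m})$-DP in case 2. Since $2\kappa s/N\le41\eps$, the certificates follow.

Now suppose that $\eps N<s+1$. If $s\ge N$, take a sample of size $N$ and $\cB=\cA$. Otherwise, let $\cB$ split $N$ positions into $s$ blocks of size at most $g=\lceil N/s\rceil\le2N/s$, fill block $i$ with $x_i$, permute the rows randomly, and run $\cA$. Two queries fall in one block with probability at most $\binom q2\frac{g-1}{N-1}\le q^2/s\le\gamma$. Conditioned on this not happening, the simulation is exact. We have $\eps g\le5/2$, and so $e^{\eps g}-1\le5\eps g$. By~\eqref{eq:group}, $\cB$ is $(\eps g,5g\delta)$-DP, and $\cA'$ is certified at $(\ln(1+10\eps),10\delta)$.
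\end{proof}

\section{Separation for Approximate Privacy}\label{sec:sep}

\begin{theorem}\label{thm:sep}
For all constants $\eps\in(0,1]$, $\eps'>0$ and $\zeta>0$ there is $c>0$ such that the following holds for infinitely many $N$. For every integer $2\le\lambda\le c\log N/(\log\log N)^2$ there is a problem on $N$ rows such that:
\begin{enumerate}
\item an $(\eps,N^{-\lambda})$-DP algorithm solves it, with success probability at least $4/5$, using $O(\lambda\log\lambda)$ queries;
\item every subsampled mechanism that solves it and is certified at $(\eps',N^{-2})$ has size at least $N^{1/2-\zeta}$.
\end{enumerate}
\end{theorem}

Rows will hold prefixes of strings, and the task is to output a string that some row holds in full. The analysis has two steps.
\begin{enumerate}
\item (See Lemma~\ref{lem:priv}.) In any database, a prefix on which many sampled rows agree is almost always held by a fraction at least $\theta\gg1/N$ of the rows. Asking one more sampled row, a \emph{witness}, to hold it multiplies its probability by at least $\theta$. For a prefix with few holders, which is where privacy is at risk, the multiplier is only about $1/N$. This gap pays for more witnesses of a shorter prefix. After $O(\log\lambda)$ rounds there are enough witnesses to release the first symbol safely.
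\item (See Lemma~\ref{lem:lb}.) A small sample does not contain these further holders. We erase the rows that know the output one at a time. Each erasure costs a factor $e^{\eps_0}$, which is nearly repaid by the information erased. In the end $\cB$ would have to guess a symbol that it has never seen.
\end{enumerate}

\subsection{The Problem}

Fix an integer $b\ge1$ such that $h:=3b+1\ge3/(2\zeta)$. Let $n$ be a large integer, and set
\[
N=n^h,\qquad R=N/n^3,\qquad\theta=n^2/N,\qquad\delta=N^{-\lambda},\qquad\alpha=\eps/40 .
\]
For $r\ge1$ let
\[
e_r=\Bigl(1+\frac1{2h}\Bigr)^{r-1},\qquad d_r=\lfloor e_r\rfloor,\qquad\psi_r(u)=\theta^{e_r-d_r}u^{d_r},
\]
and let $\rho=O(\log\lambda)$ be the least index with $d_\rho\ge2\lambda+2$. Put
\[
k=2h\lambda,\quad j=\rho k,\quad J=j+b,\quad Q=J+d_\rho,\quad
\tau=\frac Q{\alpha N},\quad w=\frac1{20\rho},\quad M=\Bigl\lfloor\frac1{20J\tau R}\Bigr\rfloor ,
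\]
and define checkpoints $c_r=j-rk$ for $0\le r\le\rho$.

We have $Q=O(\lambda\log\lambda)=O(\log N)$. Hence for large $n$ we have $M\ge1$ and $(N\tau)^b\le wn$, and in particular $\tau\le\theta/n$. It follows that
\begin{equation}\label{eq:cover}
\tau^b\le wR^{-b}\psi_1(\theta),\qquad\psi_r(\tau)\le\psi_{r+1}(\theta).
\end{equation}
The first holds because $(\tau R)^b\le wn^{1-3b}=w\theta$. For the second, $1/n\le\theta^{1/h}$ and $d_r\ge e_r/2$ give $\psi_r(\tau)=\theta^{e_r}(\tau/\theta)^{d_r}\le\theta^{e_r+d_r/h}\le\theta^{e_{r+1}}$.

A \emph{string} is $\sigma=(\sigma_0,\dots,\sigma_j)\in[N^2]\times[M]^j$. For $0\le l\le J$ write $\sigma_{\le l}=(\sigma_0,\dots,\sigma_{\min(l,j)})$. A \emph{cell} is a tuple $z\in[R]^J$, and an \emph{item} is a pair $o=(z,\sigma)$. A row $x$ consists of a label in $[R]$ and, for each cell $z$, an entry $x[z]$ that is a possibly empty prefix of a string. The row \emph{supports $(z,\sigma)$ to depth $l$} if $\sigma_{\le l}$ is a prefix of $x[z]$.

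\emph{Promise.} There is a string $Y(z)$ for each cell $z$ such that every row $x$ with label $v$ has $x[z]=Y(z)_{\le l}$, where $l$ is the largest index with $z_l=v$. If $v$ does not occur in $z$, then $x[z]$ is empty.

\emph{Valid outputs.} An item $(z,\sigma)$ is valid if $x[z]=\sigma$ for some row $x$.

\subsection{Algorithm $\cA$ and its Accuracy}

For an arbitrary database and an item $o=(z,\sigma)$, let $u_l(o)$ be the fraction of rows that support $o$ to depth $l$. For $l\ge1$, let $t_l(o)$ be the fraction that do so and have label $z_l$. Note that $t_l\le u_{l'}$ whenever $l'\le l$. Suppressing $o$, define
\[
P=\prod_{l=1}^j(t_l+\tau),\qquad
g_0=\prod_{l=j+1}^J(t_l+\tau)-\tau^b,\qquad
g_r=wR^{-b}\psi_r(u_{c_r})\quad(1\le r\le\rho).
\]
Algorithm $\cA$ will output each item $o$ with probability
\[
G(o)=\frac45\,P(o)\sum_{r=0}^\rho g_r(o),
\]
and will output $\bot$ otherwise. For $W\subseteq[j]$ let $P_W=\tau^{|W|}\prod_{l\in[j]\setminus W}(t_l+\tau)$.

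\begin{lemma}\label{lem:impl}
This distribution can be sampled with $Q$ queries. On every database $\Pr[\bot]\ge1/10$, and on every promised database the output is valid with probability at least $4/5$. Moreover, for all $0\le p\le j$, $W\subseteq[p]$ and integers $d\ge1$,
\begin{equation}\label{eq:mass}
\sum_oP_W\,g_0\le1.06\,(\tau R)^{|W|},\qquad\sum_oP_W\,R^{-b}u_p^d\le1.06\,(\tau R)^{|W|}.
\end{equation}
\end{lemma}
\begin{proof}
For $I\subseteq[J]$ write $t_I=\prod_{l\in I}t_l$. Consider the following procedure, with parameters $I$, $p$ and $d\ge0$. All rows are drawn independently and uniformly.
\begin{enumerate}
\item For each $l\in I$ draw a row, assign it depth $l$, and let $z_l$ be its label. Choose the other coordinates of $z$ uniformly. Draw $d$ witness rows and assign them depth $p$.
\item Let $a$ be the largest assigned depth. Copy $\sigma_{\le a}$ from cell $z$ of the first row of that depth, and output $\bot$ if the entry is too short. Choose the remaining symbols uniformly.
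\item Output $(z,\sigma)$ if every drawn row supports it to its assigned depth, and $\bot$ otherwise.
\end{enumerate}
It outputs each item with probability exactly $t_I\,u_p^d\,R^{-(J-|I|)}M^{-(j-\min(a,j))}$.

Now $Pg_0$ is the sum of $\tau^{J-|I|}t_I$ over all $I\subseteq[J]$ with $I\not\subseteq[j]$. Each term is the output probability of the procedure with $d=0$, times the weight $(\tau R)^{J-|I|}$. Likewise $PR^{-b}u_p^d$ is a sum over $I\subseteq[j]$ of output probabilities with weights $(\tau R)^{j-|I|}M^{j-a}$.

In either sum, the weight is a product over the positions outside $I$. A position contributes $\tau R$ if it is at most $p$, and at most $\tau RM$ in any case. Replacing $P$ by $P_W$ keeps just the sets $I$ disjoint from $W$. Their total weight is at most $(\tau R)^{|W|}(1+\tau RM)^J\le1.06(\tau R)^{|W|}$, which proves~\eqref{eq:mass}.

Since $\theta^{e_r-d_r}\le1$, we have expressed $G$ as a combination of procedures whose weights are nonnegative, do not depend on the database, and sum to at most $\frac45\cdot1.06\,(1+\rho w)<0.9$. Algorithm $\cA$ runs each procedure with probability equal to its weight, and otherwise outputs $\bot$. The procedure with $I=[J]$ and $d=0$ has weight $4/5$. On a promised database it always outputs $(z,Y(z))$, which its last row holds in full.
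\end{proof}

\subsection{Privacy of $\cA$}

\begin{lemma}\label{lem:priv}
Algorithm $\cA$ is $(\eps,\delta)$-DP.
\end{lemma}
\begin{proof}
Let $D,D'$ be arbitrary neighbors, and mark quantities for $D'$ with a prime. Each $t_l$ and $u_l$ changes by at most $1/N=\alpha\tau/Q$. Since $(1+\alpha/Q)^Q\le e^\alpha\le1+2\alpha$, we get
\begin{equation}\label{eq:step}
P\le e^\alpha P',\qquad g_0\le e^\alpha g_0'+2\alpha\tau^b,\qquad
g_r\le e^\alpha g_r'+2\alpha wR^{-b}\psi_r(\tau)\quad(r\ge1).
\end{equation}
For the last inequality, if $u'_{c_r}\ge\tau$ then already $g_r\le e^\alpha g_r'$. Otherwise, by convexity, $\psi_r$ increases by at most $\psi_r(\tau+1/N)-\psi_r(\tau)\le2\alpha\psi_r(\tau)$.

For $0\le r<\rho$, call an item \emph{$r$-rare} if $u'_{c_{r+1}}<\theta$. Call it \emph{$\rho$-rare} if $u_0'<\tau$. Put $g'_{\rho+1}=0$. By~\eqref{eq:cover} and~\eqref{eq:step}, and by the preceding observation when $r=\rho$,
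\begin{equation}\label{eq:next}
g_r(o)\le e^\alpha g_r'(o)+2\alpha\,g'_{r+1}(o)\qquad\text{whenever $o$ is not $r$-rare}.
\end{equation}

We next bound the mass that $Pg_r$ gives to $r$-rare items. Put $w_0=1$, and $w_r=w$ for $r\ge1$. Let $r<\rho$ and $W=\{c_{r+1}+1,\dots,c_r\}$, so that $|W|=k$. For an $r$-rare item and $l\in W$,
\[
t_l+\tau\le u_{c_{r+1}}+\tau\le\theta+1/N+\tau\le2\theta .
\]
Hence $P\le(2\theta/\tau)^kP_W$ on these items, and~\eqref{eq:mass} with $p=c_r$ gives
\[
\sum_{o\ r\text{-rare}}Pg_r\le1.06\,w_r(2\theta R)^k=1.06\,w_r(2/n)^{2h\lambda}\le1.06\,w_r\,\delta/4 .
\]
For a $\rho$-rare item, $u_0\le2\tau\le\theta\le N^{-1/2}$. So $\psi_\rho(u_0)\le\theta^{2\lambda+1}u_0\le u_0\delta/4$. By~\eqref{eq:mass} with $p=0$ and $d=1$, the bound $1.06\,w_r\delta/4$ holds for $r=\rho$ too.

Multiply~\eqref{eq:next} by $P\le e^\alpha P'$ and sum over $r$. Since $e^\alpha(e^\alpha+2\alpha)\le e^{4\alpha}$, every set $C$ of items satisfies
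\[
G(C)\le e^{4\alpha}G'(C)+\tfrac45\cdot1.06\,(1+\rho w)\,\delta/4\le e^{4\alpha}G'(C)+\delta/4 .
\]
Apply this to the set of all items, with $D$ and $D'$ exchanged. As $\Pr[\cA(D')=\bot]\ge1/10$, we obtain
\[
\Pr[\cA(D)=\bot]\le\Pr[\cA(D')=\bot]+(e^{4\alpha}-1)+\delta/4\le e^{40\alpha}\Pr[\cA(D')=\bot]+\delta/4 .
\]
The last two bounds prove the lemma.
\end{proof}

\subsection{Lower Bound for Subsampled Mechanisms}

\begin{lemma}\label{lem:lb}
Let $\Lambda=e^{\eps'}$ and $\Gamma=2\Lambda n^3/M$. For every subsampled mechanism of size $s$ certified at $(\eps',N^{-2})$, there is a promised database on which it succeeds with probability at most
\[
\frac{s^2}{2R}+\frac{(2\Lambda)^b\,\Gamma^j\,(J+1)}n .
\]
\end{lemma}
\begin{proof}
Let $K=e^{\eps_0}$. By~\eqref{eq:amp}, $sK\le\Lambda N$ and $s\delta_0\le1/N$. Choose all $N$ labels and all strings $Y(z)$ independently and uniformly. The sample $S$ then has $s$ independent uniform labels.

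For $I\subseteq[s]$, let $S_{-I}$ be $S$ with the rows in $I$ replaced by a fixed blank row. For an output $(z,\sigma)$, let $E_l(I)$ be the event that
\begin{itemize}
\item the labels outside $I$ are distinct and avoid $z_{l+1},\dots,z_J$, and
\item $\sigma_{\le l}=Y(z)_{\le l}$.
\end{itemize}
Let $p_l$ be the maximum over $I$ of the probability of $E_l(I)$ when the output is drawn from $\cB(S_{-I})$. The average success probability is at most $s^2/(2R)+p_J$.

Let $M_0=N^2$, let $M_l=M$ for $1\le l\le j$, and let $M_l=1$ for $l>j$. We use the following observation for $l\le j$. Condition on the labels outside $I$, and fix a cell $z$ whose coordinates of index at least $l$ avoid them. Then $Y(z)_l$ is uniform on $[M_l]$ and independent of the pair consisting of $S_{-I}$ and the earlier symbols of $Y(z)$. Summing over outputs, the case $l=0$ gives $p_0\le N^{-2}$. We claim that for $1\le l\le J$,
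\begin{equation}\label{eq:rec}
p_l\le\frac{1+sK/R}{M_l}\,p_{l-1}+s\delta_0 .
\end{equation}

Fix $I$ and split $E_l(I)$ into cases. The condition $\sigma_l=Y(z)_l$ below is void when $l>j$. If no row outside $I$ has label $z_l$, then $E_{l-1}(I)$ holds and $\sigma_l=Y(z)_l$. By the observation, this has probability at most $p_{l-1}/M_l$.

Otherwise a unique row $i\notin I$ has label $z_l$. Then $E_{l-1}(I\cup\{i\})$ holds, $\sigma_l=Y(z)_l$, and $z_l$ is the label of row $i$. For fixed labels and $Y$, these three conditions define a set of outputs. By privacy, their probability is at most $\delta_0$ plus $K$ times their probability under $\cB(S_{-(I\cup\{i\})})$. In that experiment the label of row $i$ is independent of everything else. By the observation, the latter probability is at most $p_{l-1}/(RM_l)$. Summing over $i$ proves~\eqref{eq:rec}.

Finally, $1+sK/R\le2\Lambda n^3$ and $\Gamma\ge1$. Iterating~\eqref{eq:rec} gives $p_J\le(2\Lambda n^3)^b\,\Gamma^j\,(N^{-2}+J/N)$, and $n^{3b}=N/n$.
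\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Lemmas~\ref{lem:impl} and~\ref{lem:priv} prove the first part. For the second, $M\ge\eps n^3/(1600JQ)$, so $\Gamma=O(JQ)$ and $j\ln\Gamma=O(\lambda\log^2\lambda)$. For a small enough $c$ this is at most $\frac12\ln n$. The second term in Lemma~\ref{lem:lb} is then $o(1)$. Success probability $2/3$ therefore requires $s>\sqrt R=N^{1/2-3/(2h)}\ge N^{1/2-\zeta}$.
\end{proof}

\begin{remark}
If $\lambda$ is constant then so is $J$, and the proof allows $\eps'$ to be a small constant times $\log N$. The lower bound also applies to the sampler of~\cite{BGM21}, which keeps each row independently with probability $\xi$ and uses add/remove neighbors. Put $s=\xi N$, delete rows instead of blanking them, and let $i$ range over all $N$ rows. Each term then carries a factor $\xi$ for the event that row $i$ is sampled, and~\eqref{eq:rec} is unchanged.
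\end{remark}

\section{Separation for Pure Privacy}\label{sec:pure}

We now show that the sample size in Theorem~\ref{thm:sim} is nearly optimal.

\begin{theorem}\label{thm:pure}
Fix $\eps\in(0,1]$ and $\eps'>0$. For every large $q$ there is a problem on $N=q^{O(1)}$ rows that an $(\eps,0)$-DP algorithm solves with $2q$ queries and success probability at least $4/5$. Every subsampled mechanism that solves it and is certified at $(\eps',0)$ has size $\Omega(q^2/\log\log q)$.
\end{theorem}

The algorithm releases a hash of $q$ sampled labels. A collision test checks that they come from a pool of nearly $q^2$ labels, which is enough for the hash to hide them. A smaller sample does not supply such a pool.

\subsection{The Problem}

Let $\alpha=\eps/70$, $\Lambda=e^{\eps'}$, $m=\lceil3\log_2q\rceil$, $d=\lceil\log_2(8m)\rceil$ and $t=4\Lambda d/\alpha=\Theta(\log\log q)$. Put
\[
\beta=\frac tq,\quad M=q^5,\quad N=\Bigl\lceil\frac M{\alpha\beta}\Bigr\rceil,\quad
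\mu=\Bigl(\frac{2t}{(q-1)^2}\Bigr)^{q-1},\quad Z=\Bigl\lfloor\frac1{q^6\mu}\Bigr\rfloor,\quad
s_*=\Bigl\lfloor\frac{(q-1)^2}{8t}\Bigr\rfloor .
\]
Labels lie in $[M]$. Let $U$ be the set of $q$-tuples of distinct labels. For a distribution $p$ on labels, a label $v$ and $u\in U$, define
\[
p(u)=\sum_lp(u_l),\qquad a_{p,v}(u)=\mathbf 1[v\in u]\prod_{l:\,u_l\ne v}p(u_l)+q\prod_lp(u_l).
\]
Call $u$ \emph{light} if $p(u)\le2t/(q-1)$. Given $H:U\to[Z]$, call a set $V$ of labels \emph{sparse} if each preimage $H^{-1}(w)$ contains at most $m$ tuples with $q-d$ or more entries in $V$. Subsets of sparse sets are sparse.

\begin{lemma}\label{lem:hash}
For large $q$ there is a function $H$ such that:
\begin{enumerate}
\item for every empirical distribution $p$ of $N$ labels and all $v,w$, the sum of $a_{p,v}(u)$ over light $u\in H^{-1}(w)$ is at most $12q/Z$;
\item $s_*$ independent uniform labels form a sparse set with probability at least $0.99$.
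\end{enumerate}
\end{lemma}
\begin{proof}
Choose $H$ uniformly, and note that $Z\le q^{2q}$. We have $\sum_ua_{p,v}(u)\le2q$. By the AM--GM inequality, $a_{p,v}(u)\le2q\mu$ for light $u$. So the sum in part 1, divided by $2q\mu$, is a sum $T$ of independent $[0,1]$-valued variables with mean at most $1/(Z\mu)$. The Chernoff bound states that $\Pr[T\ge x]\le2^{-x}$ for $x\ge6\,\mathbb ET$. It bounds the failure probability by $2^{-6q^6}$. There are only $2^{O(q^5\log q)}$ triples $(p,v,w)$, so part 1 holds with probability $1-o(1)$.

Fix $V$ with $|V|\le s_*$. At most $(qM)^ds_*^{q-1}$ tuples have $q-d$ or more entries in $V$. The expected number of them in a given preimage is at most $(qM)^d\cdot2q^6\cdot4^{-(q-1)}\le2^{-q}$. Hence $V$ fails to be sparse with probability at most $Z2^{-qm}\le q^{-q}$. Averaging over $V$ and applying Markov's inequality, part 2 also holds with probability $1-o(1)$.
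\end{proof}

Fix such an $H$. A row $x$ consists of a label $v$ and a bit $x[u]$ for each $u\in U$ that contains $v$.

\emph{Promise.} Every label has frequency in $(0,2/M]$, and rows with the same label are equal. There is a function $\phi:[Z]\to\{0,1\}$ such that, for each $u\in U$, the bits $x[u]$ belonging to the $q$ labels in $u$ have parity $\phi(H(u))$.

\emph{Valid outputs.} These are the pairs $(H(u),\phi(H(u)))$ with $u\in U$.

\subsection{Algorithm $\cA$ and its Privacy}

Algorithm $\cA$ follows one of four branches. Rows are drawn independently and uniformly.
\begin{enumerate}
\item With probability $0.85$, draw rows $y_1,\dots,y_q$, with label tuple $u$, and $q$ test rows. If $u\in U$ and no test row has a label in $u$, output $(H(u),\bigoplus_ly_l[u])$. Otherwise output $\bot$.
\item With probability $0.05$, draw $q$ rows and replace each label, independently with probability $\beta$, by a uniform label. If the resulting tuple $u$ is in $U$, output $H(u)$ and a uniform bit. Otherwise output $\bot$.
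\item With probability $0.05$, output a uniform element of $[Z]\times\{0,1\}$.
\item With probability $0.05$, output $\bot$.
\end{enumerate}
On a promised database, the $2q$ labels in branch 1 are distinct except with probability at most $4q^2/M$. So $\cA$ succeeds with probability at least $4/5$.

\begin{lemma}\label{lem:pure}
Algorithm $\cA$ is $(\eps,0)$-DP.
\end{lemma}
\begin{proof}
Let $D,D'$ be neighbors. Let $p$ be the label distribution of $D$, and let $v$ be the label of the changed row in $D$. That row is read with probability at most $2q/N$, so the probability of $\bot$ changes by a factor at most $1+40q/N\le e^\eps$.

Fix any other output, with first component $w$. Let $G_i$ and $G_i'$ be its probabilities in branch $i$ on $D$ and $D'$. Then $G_3=G_3'=1/(2Z)$, and
\[
G_2=\frac12\sum_{u\in H^{-1}(w)}\nu(u),\qquad\text{where }\ \nu(u)=\prod_l\bigl((1-\beta)p(u_l)+\beta/M\bigr).
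\]
In passing from $D'$ to $D$, at most one factor of $\nu(u)$ increases, and by at most $1/N\le\alpha\beta/M$. So $G_2\le(1+\alpha)G_2'$.

Branch 1 behaves identically on $D$ and $D'$ unless the changed row is drawn, either as some $y_l$ or as a test row. Therefore
\[
G_1-G_1'\le\frac1N\sum_{u\in H^{-1}(w)}a_{p,v}(u)\,(1-p(u))^{q-1}.
\]
By Lemma~\ref{lem:hash}, light tuples contribute at most $12q/(NZ)\le\alpha G_3$. For any other tuple, $(1-p(u))^{q-1}\le e^{-2t}\le(1-\beta)^q$, so it contributes at most $(M/\beta+q)\nu(u)/N\le2\alpha\nu(u)$. Hence $G_1\le G_1'+4\alpha G_2+\alpha G_3$. Weighting the branches, the probability of this output on $D$ is at most $(1+68\alpha)(1+\alpha)\le e^\eps$ times its probability on $D'$.
\end{proof}

\subsection{Lower Bound for Subsampled Mechanisms}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Only the lower bound remains. Suppose that a mechanism of size $s\le s_*$ solves the problem and is certified at $(\eps',0)$. Its inner algorithm $\cB$ is $(\ln K,0)$-DP with $sK\le\Lambda N$.

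Choose the $N$ labels and the function $\phi$ uniformly. Independently for each $u$, choose the bits of its $q$ labels uniformly subject to their parity. Since $N/M=\Omega(q/\log\log q)$, the promise holds with probability $1-o(1)$.

Call $w$ \emph{explained} if some $u\in H^{-1}(w)$ has all its entries among the sampled labels. If $w$ is not explained, then $\phi(w)$ is uniform given the sample, because every $u\in H^{-1}(w)$ has a missing bit. The success probability is at least $2/3-o(1)$. So $\cB$ outputs an explained $w$ with probability at least $1/3-o(1)$. The sampled labels are distinct except with probability at most $s^2/M\le1/q$. Thus, with probability at least $1/4$, the output is explained and the labels are distinct and form a sparse set.

For $I\subseteq[s]$ with $|I|=d$, let $E_I$ be the event that
\begin{itemize}
\item the labels outside $I$ form a sparse set $V$, and
\item for the output $w$, some $u\in H^{-1}(w)$ has exactly $q-d$ entries in $V$, and its other entries are the labels at $I$.
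\end{itemize}
In the event of the previous paragraph, $E_I$ holds for at least $\binom qd$ sets $I$. So $\sum_I\Pr[E_I]\ge\frac14(q/d)^d$.

If the rows in $I$ are blanked before $\cB$ is run, its output and $V$ are independent of the labels at $I$. A sparse $V$ leaves at most $m$ candidates for $u$, so $E_I$ then has probability at most $m\,d!/M^d$. By group privacy, $\Pr[E_I]\le K^dm\,d!/M^d$ in the original experiment. Summing over $I$ gives
\[
\frac14\Bigl(\frac qd\Bigr)^d\le m\Bigl(\frac{sK}M\Bigr)^d\le m\Bigl(\frac{2\Lambda q}{\alpha t}\Bigr)^d=m\Bigl(\frac q{2d}\Bigr)^d .
\]
This says that $2^d\le4m$, contrary to the choice of $d$. Hence $s>s_*=\Omega(q^2/\log\log q)$.
\end{proof}

\end{document}
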